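# The Optimal Cost of Exact Automatic Differentiation for Continuous Conditionals with Black-Box Tests

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, limiting slope interval, automatic differentiation, if-problem, generalized gradient, lower complexity bound

**MSC:** 65G20, 65D25, 68Q17, 49J52

## Abstract

We consider function expressions containing smooth elementary functions, abs, max, min, and $m$ conditionals. Each conditional is assumed to be continuous, with both branches defined. Its test is arbitrary and can only be evaluated at points. Using remainder bounds for the elementary functions, we compute the exact one-sided derivatives of any fixed order at every point and, with probability one, an element of Clarke's generalized gradient. In exact real arithmetic, this costs $O(m/\log m)$ times as much as one evaluation of the expression.

We prove that this factor is optimal among algorithms that use rational operations, comparisons, and evaluations of the expression, even if they are randomized and may fail with probability $1/3$. Hence, the cheap gradient principle is false in this model. The lower bound also holds for computing a second derivative with an absolute error below 1. In contrast, a generalized gradient can be approximated to any prescribed accuracy, with high probability, at constant overhead.

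## 1 Introduction

For a smooth function expression, automatic differentiation yields the gradient at a constant multiple of the cost of one evaluation [1, 9]. If the expression contains conditionals, then differentiating the executed branch can give a wrong result, even when the function is smooth. This is the *if-problem* of Beck and Fischer [2].

Slope arithmetic [15] replaces derivatives by enclosures. Schnurr [20] extended second-order slope tuples to abs, max, min, and continuous functions given by branches; see also [21]. His tuples enclose the limiting slope interval of Muñoz and Kearfott [19]. At a switching point, however, both branches enter this enclosure, and the overestimation need not vanish as the interval shrinks.

Exact results are known under further assumptions. Directional derivatives, generalized Jacobians, and Taylor expansions can be computed if the nonsmoothness is confined to elementary functions of known structure, such as abs [7, 8, 14]. Kakade and Lee [13] obtain an element of the generalized gradient at constant overhead if the tests in their library functions satisfy a constraint qualification. It says that the sign of a test along a ray is determined by its linearization. Shamseddine and Berz [23] evaluate the program at an infinitesimally shifted argument. This requires a test to be expanded until a nonzero term appears, but a test can be flat, and a test with $s$ multiplications can vanish to order $2^s$. Other approaches accept wrong values on a null set [5] or list all candidate branches [12], of which there may be exponentially many. Bolte et al. [4] conjecture that no cheap subgradient principle holds in general.

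In this paper, we determine the cost of the if-problem for the continuous conditionals of [20] when the tests are black boxes. We work in exact real arithmetic, and $m$ denotes the number of conditionals.

- The exact one-sided derivatives of any fixed order can be computed with overhead $O(m/\log m)$. With probability one, so can an element of the generalized gradient (Theorems 3.4 and 5.1). The tests need not be qualified, analytic, or even continuous.
- Every algorithm that uses rational operations, comparisons, and evaluations of the expression needs overhead $\Omega(m/\log m)$ in the worst case, even with bounded-error randomization (Corollary 4.7).
- An element of the generalized gradient at the given point can be approximated to any accuracy, with any prescribed probability below one, at constant overhead (Theorem 5.2). For second derivatives, approximation does not avoid the lower bound.

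To our knowledge, neither of the two matching bounds was known. The upper bound starts from the observation, used in [20, 21], that a continuous conditional can change its branch only where the two branches agree. A second-order slope enclosure gives an explicit interval on which they do not agree. One evaluation of the test in this interval then decides the branch for all smaller arguments. The lower bound adapts ideas of Ben-Or [3], Grigoriev and Karpinski [11], and Grigoriev [10]: counting connected components, and studying leading terms at points whose coordinates have very different scales.

Our class of expressions neither contains nor is contained in that of [13], where a library function may have discontinuous intermediate values. Our lower bound does not apply to algorithms that read the code of the tests, so it does not settle the conjecture of [4] for such algorithms.

Section 2 introduces branch expressions and one-sided slope tuples. Section 3 gives the algorithm, and Section 4 proves the lower bound. Section 5 treats generalized gradients of multivariate functions. Throughout, $\|P\|$ is the sum of the absolute values of the coefficients of a polynomial $P$, and $f'(x_0;d)$ is the one-sided directional derivative.

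## 2 Branch expressions and one-sided slope tuples

We fix an integer $r\ge1$, the order of the derivatives to be computed.

**Definition 2.1** Let $D\subseteq\mathbb R^n$ be open. A *branch expression* for $f:D\to\mathbb R$ is a sequence of functions $w_1,\dots,w_T=f$ on $D$, called *nodes*. The first $n$ nodes are the variables. Each further node $w$ is a real constant or is obtained from earlier nodes $u,v$ in one of the following ways.

a) $w=u+v$, $w=u-v$, $w=u\cdot v$, or $w=\varphi(u)$. Here, the elementary function $\varphi$ is of class $C^{r+1}$ on an open set containing $u(D)$.

b) $w=\max\{u,v\}$ or $w=\min\{u,v\}$.

c) $w=\operatorname{ite}(z,u,v)$, i.e. $w(x)=u(x)$ if $z(x)<0$ and $w(x)=v(x)$ otherwise. Here, the *test* $z:D\to\mathbb R$ is an arbitrary function, and $w$ is required to be continuous.

Nodes of type c) are called *conditionals*, and $m$ is their number. Nodes of type b) or c) are called *selection nodes*.

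All nodes are continuous. Division is covered by $\varphi(x)=1/x$, and $|u|=\max\{u,-u\}$.

An algorithm is given the expression without its tests. It can request a *run* at a point $x\in D$, which returns the values at $x$ of all nodes and all tests. A run is charged $W\ge T$, the cost of evaluating $f$. An arithmetic operation or a comparison is one *step* and is charged 1. The *overhead* is the total cost divided by $W$.

Each elementary function $\varphi$ has a routine, which also counts as one step. Given an argument $a$, it returns $\varphi(a),\dots,\varphi^{(r)}(a)$ and numbers $K_\varphi\ge0$, $\rho_\varphi>0$ such that

$$\Big|\varphi(a+s)-\sum_{j=0}^r\frac{\varphi^{(j)}(a)}{j!}s^j\Big|\le K_\varphi|s|^{r+1},\qquad |s|\le\rho_\varphi. \tag{1}$$

For $r=1$, this says that $[-K_\varphi,K_\varphi]$ is a second-order slope enclosure. In general, an interval evaluation of $\varphi^{(r+1)}$ provides such a bound.

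**Remark 2.2** More than two branches can be handled as well. Let $w$ be continuous with $w(x)\in\{u_1(x),\dots,u_q(x)\}$. Sort the $u_l$ by max and min into $s_1\le\dots\le s_q$. Then

$$w=s_1+\sum_{l=1}^{q-1}\operatorname{ite}(s_l-w,\ s_{l+1}-s_l,\ 0).$$

The $l$-th summand equals $\min\{\max\{w-s_l,0\},s_{l+1}-s_l\}$ and is therefore continuous. Its test is evaluated with the original code for $w$.

We now fix $x_0\in D$, a direction $d\in\mathbb R^n$, and $\rho_0\in(0,1]$ such that $x_0+td\in D$ for $0\le t\le\rho_0$. We abbreviate $u(x_0+td)$ by $u(t)$.

**Definition 2.3** A *one-sided slope tuple* for $u$ is a triple $(P,K,\rho)$, where $P$ is a polynomial of degree at most $r$, $K\ge0$, $0<\rho\le\rho_0$, and

$$|u(t)-P(t)|\le Kt^{r+1},\qquad 0\le t\le\rho.$$

The polynomial $P$ is uniquely determined by $u$. Its constant term is $u(x_0)$, and its linear coefficient is $u'(x_0;d)$. We call the numbers $P^{(j)}(0)$ the *one-sided derivatives* of $u$. If $t\mapsto u(t)$ is of class $C^r$ near $0$, then they are the usual derivatives.

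## 3 The automatic computation of exact one-sided derivatives

A constant $a$ has the tuple $(a,0,\rho_0)$, and the $i$-th variable has the tuple $((x_0)_i+d_it,0,\rho_0)$. The rules for smooth operations are those of Taylor model arithmetic (cf. [16]).

**Lemma 3.1** Let $(P,K,\rho)$ and $(Q,K',\rho')$ be tuples for $u$ and $v$. Then tuples for $u\pm v$, $u\cdot v$, and $\varphi(u)$ can be computed in $O(r^3)$ steps.

**Proof:** For $u\pm v$, take $(P\pm Q,\,K+K',\,\min\{\rho,\rho'\})$. For the product, write $PQ=R+t^{r+1}S$ with $\deg R\le r$. Since $t\le1$, we can take

$$\big(R,\ \|S\|+K\|Q\|+K'\|P\|+KK',\ \min\{\rho,\rho'\}\big).$$

For $\varphi(u)$, set $a:=P(0)$ and $\Lambda:=\|P-a\|+K$, so that $|u(t)-a|\le\Lambda t$ on $[0,\rho]$. Evaluate the polynomial in (1) at $s=u-a$ by Horner's scheme, using the two previous rules. Add $K_\varphi\Lambda^{r+1}$ to the second component of the result, and replace the radius by $\min\{\rho,\rho_\varphi/(1+\Lambda)\}$. □

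The next lemma makes no use of the test. The remainder bounds of the two branches alone tell us where it has to be evaluated.

**Lemma 3.2** Let $w$ be a selection node with branches $u,v$, and let $(P,K,\rho)$ and $(Q,K',\rho')$ be tuples for $u$ and $v$.

a) If $P=Q$, then $(P,\max\{K,K'\},\min\{\rho,\rho'\})$ is a tuple for $w$.

b) If $P\ne Q$, let $at^j$ be the nonzero term of lowest degree of $P-Q$, and set

$$\tau:=\min\Big\{\rho,\ \rho',\ \frac{|a|}{\|P-Q\|+K+K'}\Big\}. \tag{2}$$

Then $u-v$ has the sign of $a$ on $(0,\tau]$. Either $w=u$ on all of $[0,\tau]$, or $w=v$ on all of $[0,\tau]$. Accordingly, $(P,K,\tau)$ or $(Q,K',\tau)$ is a tuple for $w$.

**Proof:** Part a) follows from $w(t)\in\{u(t),v(t)\}$. In b), for $0<t\le\tau$ we have

$$|u(t)-v(t)-at^j|\le\big(\|P-Q\|-|a|+K+K'\big)\,t^{j+1}<|a|\,t^j.$$

Thus the sets $\{t\in(0,\tau]:w(t)=u(t)\}$ and $\{t\in(0,\tau]:w(t)=v(t)\}$ are disjoint. They are relatively closed and cover $(0,\tau]$, so one of them is empty. The resulting identity extends to $t=0$ by continuity. □

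For max and min, the sign of $a$ tells us which alternative holds in b). For a conditional, the sign of the test at any single point of $(0,\tau]$ does.

**Example 3.3** Let $\gamma>0$, $M=2^s$ with $s\ge1$, and

$$f(x)=\operatorname{ite}\big(x^M(x-\gamma),\ x(\gamma-x),\ 0\big).$$

Then $f(x)=x(\gamma-x)$ for all $x<\gamma$, so $f'(0)=\gamma$. Differentiating the executed branch at $x_0=0$ gives $0$. The rule in [20, Theorem 3.16] gives the enclosure $[0,\gamma]$ on every neighbourhood of $0$. The derivatives of the test of order less than $M$ vanish at $0$.

With $r=d=\rho_0=1$, the branches have the tuples $(\gamma t,1,1)$ and $(0,0,1)$. Formula (2) gives $\tau=\gamma/(\gamma+1)$. The test is negative at $\tau$, and we obtain the exact value $f'(0;1)=\gamma$, independently of $M$.

One run per conditional is therefore sufficient. By trying all outcomes for a short block of conditionals, we save a logarithmic factor.

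**Theorem 3.4** Let $f$ be given by a branch expression, and let $b\ge1$ be an integer. Then one-sided slope tuples for all nodes can be computed deterministically with at most $1+\lceil m/b\rceil$ runs and $O(2^br^3T)$ steps. In particular, for fixed $r$ and $m\ge2$, the exact one-sided derivatives of $f$ up to order $r$ can be computed with overhead $O(m/\log m)$.

**Proof:** The first run is made at $x_0$ and gives the value $w(0)$ of every node. If $m=0$, we simply apply Lemmas 3.1 and 3.2. Otherwise, we divide the sequence of nodes into $\lceil m/b\rceil$ consecutive blocks with at most $b$ conditionals each. Suppose that valid tuples are known for all nodes before the current block.

A *guess* assigns a branch to each conditional of the block. For each of the at most $2^b$ guesses, we apply the formulas of Lemmas 3.1 and 3.2 to the nodes of the block. In the case $P\ne Q$ of Lemma 3.2, we choose the branch as follows:

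- At a node max or min, we use the sign of $a$.
- At a conditional with $P(0)\ne Q(0)$, we take the branch whose constant term is $w(0)$.
- At a conditional with $P(0)=Q(0)$, we follow the guess.

A wrong guess may produce invalid tuples. By induction, however, the constant term of every polynomial is the true value of its node at $x_0$. Hence, the routines for the elementary functions are called at admissible arguments. Moreover, all computed radii lie in $(0,\rho_0]$.

Let $\tau^*$ be the smallest radius computed in the block under any guess. We make one run at $x_0+\tau^*d$ and keep the tuples of the guess that agrees with the signs of the tests there.

These tuples are valid, by induction along the block. Indeed, suppose that the tuples for the arguments of a node are valid. The only case not already settled by Lemmas 3.1 and 3.2 is a conditional at which the guess was followed. Its radius (2) satisfies $\tau\ge\tau^*$. By Lemma 3.2 b), the branch executed at $\tau^*$ therefore equals $w$ on all of $[0,\tau]$.

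Each node is processed at most $2^b$ times, which proves the first statement. For the second, choose $b=\lceil\frac12\log_2m\rceil$. The cost is then $O(Wm/\log m+\sqrt m\,T)$. □

**Remark 3.5** Let $n=r=1$. The directions $d=\pm1$ give the one-sided derivatives $a_+=f'(x_0;1)$ and $a_-=-f'(x_0;-1)$, with common constants $K,\rho$. The interval hull $\delta F_{x_0}$ of $a_-$ and $a_+$ is exactly the limiting slope interval. Let $\delta F$ be any first-order slope enclosure of $f$ on $[x]$ with respect to $x_0$, and set

$$K^*:=\max\Big\{K,\ \rho^{-1}\max_{s\in\delta F}|s-a_-|,\ \rho^{-1}\max_{s\in\delta F}|s-a_+|\Big\}.$$

By considering $|x-x_0|\le\rho$ and $|x-x_0|>\rho$ separately, we get

$$f(x)-f(x_0)\in\delta F_{x_0}\cdot(x-x_0)+[-K^*,K^*]\cdot(x-x_0)^2,\qquad x\in[x].$$

Thus, the second-order slope tuples of [20] can be computed with no overestimation in their third component.

Neither the remainder bounds nor the continuity of each conditional can simply be dropped.

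**Proposition 3.6** Consider deterministic algorithms that terminate, return $f'(0;1)$ with an error below $1/2$, and learn about an elementary function $\varphi\in C^\infty(\mathbb R)$ only through its routine and through runs.

a) If the routine returns values of derivatives but no remainder bound, then no such algorithm exists, even for $m=1$.

b) If only $f$, and not each conditional, is required to be continuous, then at least $2^m-1$ calls of the routine are necessary for some expressions with $O(m)$ nodes.

**Proof:** a) Apply the algorithm to $f=\operatorname{ite}(z,\varphi(x),0)$ with $\varphi(x)=x$ and $z\equiv0$, so that $f\equiv0$. Let $\gamma>0$ be smaller than the modulus of every nonzero point at which $\varphi$ or $z$ is evaluated. Choose $\psi\in C^\infty$ with $\psi(\pm\gamma/2)=0$, and with $\psi=1$ near $0$ and outside $(-\gamma,\gamma)$. Replace $\varphi$ by $x\psi(x)$ and $z$ by $\min\{0,|x|(|x|-\gamma/2)\}$. The conditional is continuous, and the algorithm receives the same answers, but now $f'(0)=1$.

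b) Let

$$I=\sum_{l=0}^{m-1}2^l\operatorname{ite}(z_l,1,0),\qquad h=\max\{\varphi(I)-|x|,0\},\qquad f=\max\{-h,\min\{x,h\}\}.$$

First take $\varphi\equiv0$ and $z_l\equiv0$, so that $f\equiv0$, and let the routine return $K_\varphi=\rho_\varphi=1$. With fewer than $2^m-1$ calls, some $p\in\{1,\dots,2^m-1\}$ has distance at least $1/2$ from all arguments of calls.

Replace $\varphi$ by a smooth bump with support in $(p-\frac14,p+\frac14)$ and $|\varphi^{(r+1)}|\le1$. Choose its value $\gamma:=\varphi(p)>0$ smaller than the modulus of every nonzero point of a run. Replace $z_l$ by $\min\{0,|x|(|x|-\gamma)\}$ whenever the $l$-th binary digit of $p$ is 1. All previous answers remain valid. The new $f$ is continuous and equals $x$ for $|x|\le\gamma/2$. □

## 4 The lower bound

In this section, $n=1$ and $x_0=0$, and the expressions contain no elementary functions. We show that the order $m/\log m$ in Theorem 3.4 cannot be improved.

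**Definition 4.1** A *deterministic algorithm* is a computation tree whose input is the list of real constants $y_0,\dots,y_{N-1}$ of an expression of known shape. Its steps are the operations $+,-,\cdot,/$ and three-way sign tests, applied to inputs, arbitrary real constants, and earlier results. Each division is preceded by a test that the divisor is nonzero. The algorithm may request runs at points it has computed, and may use all values they return. A *randomized algorithm* is a probability distribution on deterministic algorithms.

For expressions without elementary functions, the algorithm of Theorem 3.4 is of this form.

### A family of expressions

Let $k\ge1$ and $N=2^b\ge2k$. A member of the family is specified by

$$y_0,\dots,y_{N-1}\in[0,2^N]\setminus\mathbb Z,\qquad i_1,\dots,i_k\in\{0,\dots,N-1\},\qquad\sigma\in\{0,1\}.$$

Let $\operatorname{bit}_l(i)$ be the $l$-th binary digit of $i$. We set $B_0:=|x|$, and for $j=1,\dots,k$ we define

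$$\begin{aligned}
I_j&:=\sum_{l=0}^{b-1}2^l\operatorname{ite}\big(-\operatorname{bit}_l(i_j)\,B_{j-1},\ B_{j-1},\ 0\big),\\
Y_{j,N+1}&:=\sum_{q=0}^{N-1}y_q\max\{0,\ B_{j-1}-|I_j-qB_{j-1}|\},\\
Y_{j,l}&:=\min\{Y_{j,l+1},\ 2^lB_{j-1}-Y_{j,l+1}\},\qquad l=N,N-1,\dots,0,\\
B_j&:=\max\{0,\ Y_{j,0}-x^2\}.
\end{aligned}$$

Finally, $f:=\operatorname{ite}(-\sigma B_k,V,0)$, where $V$ is fixed for the whole family as one of

$$V_1:=\max\{-B_k,\min\{x,B_k\}\},\qquad V_2:=\min\{x^2,B_k\}.$$

There are $kb+1$ conditionals, and evaluating all nodes and tests takes $W=\Theta(kN)$ steps. The data $i_1,\dots,i_k,\sigma$ occur only in the tests and are hidden from the algorithm.

**Lemma 4.2** Let $\theta_j:=\operatorname{dist}(y_{i_j},\mathbb Z)$.

a) All conditionals are continuous. We have $B_j(x)=0$ if $x=0$ or $|x|\ge\theta_j$.

b) If $B_j(x)=0$, then the result of the run at $x$ does not depend on $i_{j+1},\dots,i_k$ or $\sigma$.

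c) For $V=V_1$, the function $f$ is of class $C^1$ near $0$, and $f'(0)=\sigma\theta_1\cdots\theta_k$. For $V=V_2$, we have $f(x)=\sigma x^2$ near $0$.

**Proof:** Since $B_{j-1}\ge0$, the conditionals in $I_j$ equal $\operatorname{bit}_l(i_j)B_{j-1}$. Hence, they are continuous, $I_j=i_jB_{j-1}$, and $Y_{j,N+1}=y_{i_j}B_{j-1}$. The map $y\mapsto\min\{y,2^l-y\}$ sends $[0,2^l]$ to $[0,2^{l-1}]$ and preserves the distance to $\mathbb Z$. Thus $Y_{j,0}=\theta_jB_{j-1}$, and

$$B_j=\max\{0,\ \theta_jB_{j-1}-x^2\}. \tag{3}$$

It follows that $0\le B_j\le B_{j-1}\le|x|$ and $B_j\le\max\{0,|x|(\theta_j-|x|)\}$. Both $V_1$ and $V_2$ vanish where $B_k$ does, so $f=\sigma V$. This proves a).

If $B_j(x)=0$, then $B_j,\dots,B_k$ all vanish at $x$. So do all later tests and conditionals, whatever the later indices and $\sigma$ are. This proves b).

By (3), near $0$ we have $B_k=\theta_1\cdots\theta_k|x|-\kappa x^2$ for some constant $\kappa$. Hence, $V_1=\theta_1\cdots\theta_kx-\kappa x|x|$ and $V_2=x^2$ near $0$, which gives c). □

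To learn $\sigma$, an algorithm must request a run at a point with $0<|x|<\theta_k$. We will choose $\theta_1\gg\theta_2\gg\dots\gg\theta_k$ and show that, with too few steps, it is unlikely to pass more than one of these scales per run.

### Leading terms

Let $p\in\{0,\dots,2^N-1\}^N$. An *ordering* is a bijection $\pi:\{1,\dots,N\}\to\{0,\dots,N-1\}$. For an integer $\nu\ge2$, we define $\eta,y\in\mathbb R^N$ by

$$\eta_{\pi(a)}:=2^{-\nu^a}\quad(a=1,\dots,N),\qquad y:=p+\eta. \tag{4}$$

For a nonzero polynomial $G$, write $G(p+h)=\sum_\beta c_\beta h^\beta$. Its *leading term* $c_\alpha h^\alpha$ at $(p,\pi)$ is the nonzero term with the smallest exponent of $h_{\pi(N)}$, ties being broken by the smallest exponent of $h_{\pi(N-1)}$, and so on. For every other nonzero term, $\eta^\beta/\eta^\alpha\to0$ as $\nu\to\infty$. Hence,

$$G(y)/\eta^\alpha\to c_\alpha. \tag{5}$$

The leading term of a product is the product of the leading terms.

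Consider a computation tree of finite depth without runs. Along each path, represent every input and every computed quantity as a quotient of two polynomials in $y$, by the usual rules for fractions and without cancellation. We call the nonzero polynomials among these the *polynomials of the path*.

By (5), the points (4) follow the same path for all large $\nu$. We call it the *limit path* of $(p,\pi)$. Let $E(p,\pi)$ be the set of indices $q$ such that $h_q$ occurs in the leading term of some polynomial of the limit path.

**Lemma 4.3** Let $S$ be a set of indices disjoint from $E(p,\pi_0)$. Let $\pi$ arise from $\pi_0$ by moving the elements of $S$ to the last $|S|$ positions, in any order, and keeping the relative order of the others. Then $(p,\pi)$ and $(p,\pi_0)$ have the same limit path, and its polynomials have the same leading terms.

**Proof:** Let $G$ be a polynomial of the limit path of $(p,\pi_0)$. Its leading term contains no $h_q$ with $q\in S$. With respect to $\pi$, all terms without such variables precede all other terms, and their mutual order is unchanged. So $G$ has the same leading term. By (5), all sign tests on the path have the same outcome. □

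The next lemma uses three classical results.

**Theorem 4.4** a) (Baur and Strassen [1]) If a polynomial is computed by a division-free straight-line program of length $A$, then it and all its first partial derivatives are computed by one of length $O(A)$.

b) (Milnor [17]) A subset of $\mathbb R^M$ defined by polynomial equations of degree at most 2 has at most $2\cdot3^{M-1}$ connected components.

c) (Miranda [18]) Let $\Phi$ be a continuous map from a box in $\mathbb R^e$ to $\mathbb R^e$. If, for every $q$, the component $\Phi_q$ is positive on one of the two faces orthogonal to the $q$-th axis and negative on the other, then $\Phi$ has a zero in the box.

**Lemma 4.5** There is an absolute constant $C_0$ with the following property. Let a computation tree without runs have depth at most $A$, where $A\ge N$. Let $\pi$ be fixed, and let $p$ be uniformly distributed in $\{0,\dots,2^N-1\}^N$. Then, for every integer $e\ge1$,

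$$\Pr\big(|E(p,\pi)|\ge e\big)\le2^{C_0A-eN}.$$

**Proof:** Fix a path, and let $F$ be the product of its polynomials. It has a division-free straight-line program of length $O(A)$. Fix also a set $J$ of $e$ indices and the coordinates $p_q$ for $q\notin J$.

Let $\mathcal P$ be the set of those completions $p$ for which the leading term $c_\alpha h^\alpha$ of $F$ at $(p,\pi)$ has $\alpha_q\ge1$ for all $q\in J$. We claim that $|\mathcal P|\le2^{O(A)}$.

The vector $\eta$ in (4) does not depend on $p$. Keep $y_q=p_q+\eta_q$ fixed for $q\notin J$, and consider the set

$$Z:=\Big\{(y_q)_{q\in J}\ :\ \eta_q\,\frac{\partial F}{\partial y_q}(y)=F(y)\ \text{ for all }q\in J\Big\}.$$

Introduce one variable and one equation for each step of the program from Theorem 4.4 a). This shows that $Z$ is homeomorphic to a set defined by equations of degree at most 2 in $O(A)$ variables. So $Z$ has at most $2^{O(A)}$ components, for every $\nu$.

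For $p\in\mathcal P$, consider the box

$$y_q=p_q+s_q\eta_q,\qquad s_q\in[\alpha_q-\tfrac12,\ \alpha_q+\tfrac12],\qquad q\in J.$$

As a polynomial in $(s_q)_{q\in J}$, the quotient $F(y)/\eta^\alpha$ converges coefficientwise to $c_\alpha\prod_{q\in J}s_q^{\alpha_q}$ as $\nu\to\infty$. Hence, $F$ has no zero in the box for large $\nu$, and uniformly on the box,

$$\frac{\eta_q}{F(y)}\frac{\partial F}{\partial y_q}(y)-1\ \longrightarrow\ \frac{\alpha_q}{s_q}-1.$$

The limit is positive for $s_q=\alpha_q-\frac12$ and negative for $s_q=\alpha_q+\frac12$. For large $\nu$, the set $Z$ therefore misses the boundary of the box, and by Theorem 4.4 c) it meets the interior. So the box contains a whole component of $Z$. The finitely many boxes are pairwise disjoint for large $\nu$, and the claim follows.

If $|E(p,\pi)|\ge e$, then $p$ belongs to one of the sets $\mathcal P$ for its limit path, because leading terms multiply. There are at most $3^A$ paths, $2^N$ sets $J$, and $2^{N(N-e)}$ choices of the coordinates outside $J$. Dividing by the total number $2^{N^2}$ of vectors $p$ gives the result. □

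### The number of runs

**Theorem 4.6** There is an absolute constant $c\in(0,\frac12]$ with the following property. Let $N\ge k^4/c$ be a power of two, and consider one of these problems:

a) for $V=V_1$, compute $f'(0)$ exactly;

b) for $V=V_2$, compute $f''(0)$ with an absolute error below 1.

Then every randomized algorithm that makes at most $k$ runs and at most $cN^2/k^2$ steps succeeds with probability less than $0.65$ on some member of the family.

**Proof:** Choose $p$, $\pi$, and $\sigma$ independently and uniformly. Define $y$ by (4), and set

$$i_j:=\pi(N-k+j),\qquad j=1,\dots,k.$$

Then $\theta_j=2^{-\nu^{N-k+j}}$.

We show that each deterministic algorithm within the given bounds succeeds with probability at most $5/8$ for all sufficiently large $\nu$. By Fatou's lemma, the success probability of a randomized algorithm then has limit superior at most $5/8$ as $\nu\to\infty$. Since $5/8<0.65$, this gives the theorem. So we fix a deterministic algorithm.

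*Step 1: Removing the runs.* For $1\le\ell\le k$ and given $i_1,\dots,i_{\ell-1}$, we define a computation tree $\mathcal T_\ell$ without runs. It simulates the algorithm up to its $\ell$-th run and outputs the point $t_\ell$ of that run. If there is no such run, it outputs $0$. It answers the earlier runs by evaluating the member of the family with indices $i_1,\dots,i_{\ell-1},0,\dots,0$ and $\sigma=0$.

Each of these evaluations takes $O(kN)$ steps, and $k^2N\le cN^2/k^2$. Hence, the depth of $\mathcal T_\ell$ is at most

$$A:=C_1cN^2/k^2$$

for an absolute constant $C_1\ge1$. In particular, $A\ge N$.

*Step 2: The point $t_\ell$ is rarely small.* We condition on $i_1,\dots,i_{\ell-1}$, which fixes $\mathcal T_\ell$. The ordering $\pi$ can now be generated as follows. Let $\pi_0$ list the other $N-\ell+1$ indices in uniformly random order, followed by $i_1,\dots,i_{\ell-1}$. Independently, choose a uniformly random sequence $i_\ell,\dots,i_k$ of distinct elements among those other indices, and move it to the end.

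By Lemma 4.5 applied to $\mathcal T_\ell$, we have $|E(p,\pi_0)|<(C_0+1)A/N$ except with probability at most $2^{-A}\le2^{-N}$. Each of $i_\ell,\dots,i_k$ is uniform on a set of at least $N/2$ indices and independent of $(p,\pi_0)$. Therefore, $S:=\{i_\ell,\dots,i_k\}$ meets $E(p,\pi_0)$ with probability at most

$$2^{-N}+k\cdot\frac{(C_0+1)A}{N}\cdot\frac2N=2^{-N}+\frac{2(C_0+1)C_1c}{k}. \tag{6}$$

Suppose that it does not. On the limit path of $(p,\pi)$, write $t_\ell=G(y)/H(y)$. Either $G$ is the zero polynomial or, by Lemma 4.3, its leading term involves only variables in positions less than $N-k+\ell$. In the latter case, (5) gives

$$|G(y)|\ge2^{-O(\nu^{N-k+\ell-1})}$$

as $\nu\to\infty$, while $H(y)$ stays bounded. In both cases, for all large $\nu$,

$$t_\ell=0\qquad\text{or}\qquad|t_\ell|\ge\theta_\ell. \tag{7}$$

We sum (6) over $\ell$ and use $k2^{-N}\le k/N\le c$. If $c$ is small enough, then with probability at least $3/4$ over $(p,\pi)$, property (7) holds for all $\ell\le k$ and all large $\nu$. There are only finitely many pairs $(p,\pi)$, so one threshold for $\nu$ serves for all of them.

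*Step 3: The algorithm does not learn $\sigma$.* Let (7) hold for all $\ell$. We show by induction that the $\ell$-th run on the true expression, if it takes place, is made at $t_\ell$.

Assume this for all $j<\ell$. By (7) and Lemma 4.2 a), we have $B_j(t_j)=0$. By Lemma 4.2 b), the result of the $j$-th run depends on the hidden data only through $i_1,\dots,i_j$. These indices are correct in $\mathcal T_\ell$. Thus $\mathcal T_\ell$ reproduces the first $\ell-1$ runs one after another, and so it computes the true point of the $\ell$-th run.

Consequently, $B_\ell(t_\ell)=0$ at every run, and no result of a run depends on $\sigma$. The algorithm gives the same output for $\sigma=0$ and $\sigma=1$. By Lemma 4.2 c), this output is wrong for at least one of them. The success probability is therefore at most $\frac14+\frac34\cdot\frac12=\frac58$. □

**Corollary 4.7** For every sufficiently large $m$, there is a family of univariate branch expressions with $m$ conditionals and $W=m^{O(1)}$, otherwise built only from constants, $+,-,\cdot$, max, and min, with the following properties. Each member is of class $C^1$ near $0$. Every randomized algorithm in the sense of Definition 4.1 that computes $f'(0)$ with probability at least $2/3$ on each member has expected cost

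$$\Omega\Big(\frac m{\log m}\,W\Big)$$

on some member. There is also such a family for computing $f''(0)$ with an absolute error below 1, and its members are polynomials near $0$.

**Proof:** Let $N$ be the least power of two with $N\ge k^4/c$, and choose $k$ maximal subject to $k\log_2N+1\le m$. Then $k=\Theta(m/\log m)$. We add unused conditionals $\operatorname{ite}(0,0,0)$ to reach exactly $m$. We still have $W=\Theta(kN)=\Theta(k^5)$.

Suppose that the expected cost is at most $\gamma kW$ on every member. We stop the algorithm before its cost exceeds $100\gamma kW$. By Markov's inequality, it still succeeds with probability at least $\frac23-\frac1{100}>0.65$. For a sufficiently small absolute constant $\gamma$, it makes at most $k$ runs and at most $k^2N\le cN^2/k^2$ steps. This contradicts Theorem 4.6. □

**Remark 4.8** In the first family, $\partial f(0)=\{f'(0)\}$. So the bound also applies to computing an element of the generalized gradient. The hard constants (4) are rational, but their length depends on the algorithm. We make no claim for inputs whose length is bounded in advance.

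## 5 The automatic computation of generalized gradients for multivariate functions

In this section, $r=1$, and $D$ contains the box $\|x-x_0\|_\infty\le\rho_0$.

A *selection* $s$ chooses, at each selection node $w$, a branch whose value at $x_0$ is $w(x_0)$. Replacing all selection nodes by the chosen branches turns each node $w$ into a function $w_s$ of class $C^2$ near $x_0$. The reverse mode [9] computes $g_s:=\nabla f_s(x_0)$ in $O(T)$ steps. The set $\mathcal G$ of all these gradients has at most $2^T$ elements.

By continuity, the branches executed at any point sufficiently close to $x_0$ form a selection. Thus $f$ is a continuous selection of finitely many $C^1$ functions near $x_0$, and is therefore Lipschitz continuous there [22, Section 4.1]. Its generalized gradient [6] is

$$\partial f(x_0)=\{g:\ g^Te\le f^\circ(x_0;e)\text{ for all }e\},\qquad f^\circ(x_0;e)=\limsup_{x\to x_0,\ t\downarrow0}\frac{f(x+te)-f(x)}t.$$

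The use of a random direction in the next theorem follows [13].

**Theorem 5.1** Let $d$ be uniformly distributed in $[-1,1]^n$. Then the algorithm of Theorem 3.4, followed by $O(T)$ further steps, yields a vector $g^*\in\mathcal G$ with $g^{*T}d=f'(x_0;d)$. With probability one, $g^*\in\partial f(x_0)$. For $m\ge2$, the overhead is $O(m/\log m)$, independently of $n$.

**Proof:** At each selection node, the algorithm copies the polynomial of one branch. This defines a selection $s$. By induction, the polynomial of each node $w$ is the Taylor polynomial of $t\mapsto w_s(x_0+td)$. We return $g^*:=g_s$, so that $g^{*T}d=f'(x_0;d)$.

The same argument shows that $f'(x_0;e)\in\{g^Te:g\in\mathcal G\}$ for every $e$. Moreover, $f'(x_0;\cdot)$ is continuous, since $f$ is Lipschitz continuous. With probability one, the numbers $g^Td$, $g\in\mathcal G$, are pairwise distinct. In this case, $f'(x_0;e)=g^{*T}e$ for all $e$ near $d$. For arbitrary $e$ and small $\lambda>0$, we then get

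$$g^{*T}e=\frac{f'(x_0;d+\lambda e)-f'(x_0;d)}\lambda=\lim_{t\downarrow0}\frac{f(x_0+td+t\lambda e)-f(x_0+td)}{t\lambda}\le f^\circ(x_0;e).$$

Hence, $g^*\in\partial f(x_0)$. □

By Remark 4.8, this overhead is optimal in the model of Section 4. If a small error is accepted, two runs suffice.

**Theorem 5.2** Let $\varepsilon>0$ and $0<\beta<1$. With two runs and $O(T)$ steps, independently of $\varepsilon$, $\beta$, $m$, and $n$, one can compute a random vector $g$ such that

$$\Pr\big(\operatorname{dist}_\infty(g,\partial f(x_0))\le\varepsilon\big)\ge1-\beta.$$

**Proof:** We make one run at $x_0$ and write $u_0:=u(x_0)$. In one pass through the expression, we compute numbers $\Lambda_w,K_w$ for each node, and we reduce a common radius $\rho$, starting from $\rho_0$. We abbreviate $L_w:=\Lambda_w+K_w$. A variable gets $(\Lambda_w,K_w)=(1,0)$, and a constant gets $(0,0)$. The remaining rules are:

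| Node $w$ | $\Lambda_w$ | $K_w$ |
|---|---|---|
| $u\pm v$ | $\Lambda_u+\Lambda_v$ | $K_u+K_v$ |
| $u\cdot v$ | $\lvert u_0\rvert\Lambda_v+\lvert v_0\rvert\Lambda_u$ | $\lvert u_0\rvert K_v+\lvert v_0\rvert K_u+L_uL_v$ |
| $\varphi(u)$ | $\lvert\varphi'(u_0)\rvert\Lambda_u$ | $\lvert\varphi'(u_0)\rvert K_u+K_\varphi L_u^2$ |
| selection node, $w_0=u_0\ne v_0$ | $\Lambda_u$ | $K_u$ |
| selection node, $u_0=v_0$ | $\max\{\Lambda_u,\Lambda_v\}$ | $2(K_u+K_v)$ |

The case $w_0=v_0\ne u_0$ is symmetric to the fourth row. In the third row, we reduce $\rho$ to at most $\rho_\varphi/(1+L_u)$. In the fourth, we reduce it to at most $|u_0-v_0|/(1+L_u+L_v)$.

Let $\|d\|_\infty\le1$ and $0<t\le\rho$. We claim that the branches executed at $x_0+td$ form a selection $s$, and that

$$|\lambda|\le\Lambda_w,\qquad|w(x_0+td)-w_0-t\lambda|\le K_wt^2 \tag{8}$$

holds both for $\lambda=w'(x_0;d)$ and for $\lambda=\nabla w_s(x_0)^Td$.

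We use induction over the nodes. Note that (8) implies $|w(x_0+td)-w_0|\le L_wt$. The first three rows follow from this, the chain rule, and (1). In the fourth row, $u-v$ has no zero in the box of radius $\rho$, so $w=u$ throughout the box.

In the last row, (8) is immediate for $\lambda=\nabla w_s(x_0)^Td$. Now let $\lambda=w'(x_0;d)$. By Lemma 3.2, we may assume that $\lambda=u'(x_0;d)$. Put $\mu:=v'(x_0;d)$. If $\lambda=\mu$, or if $w=u$ at $x_0+td$, there is nothing to prove. Otherwise, $w$ changes its branch along the ray, so $u-v$ vanishes at $x_0+\xi d$ for some $\xi\in(0,t]$. Applying (8) to $u$ and $v$ at $\xi$ gives $|\lambda-\mu|\le(K_u+K_v)t$. Hence,

$$|v(x_0+td)-v_0-t\lambda|\le K_vt^2+(K_u+K_v)t^2,$$

which completes the induction.

Now set

$$\tau:=\min\Big\{\rho,\ \frac{\varepsilon\beta}{4^T(2K_f+1)}\Big\}.$$

Choose $d$ uniformly in $[-1,1]^n$, make the second run at $x_0+\tau d$, and return $g:=g_s$ for the selection executed there. Let $g^*$ be the vector from Theorem 5.1 for the same $d$. By (8),

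$$|(g-g^*)^Td|\le2K_f\tau.$$

For a fixed vector $a$ with $\|a\|_\infty>\varepsilon$, conditioning on all coordinates of $d$ but one shows that $\Pr(|a^Td|\le2K_f\tau)\le2K_f\tau/\varepsilon$. There are at most $4^T$ differences $a$ of elements of $\mathcal G$. Therefore, $\|g-g^*\|_\infty\le\varepsilon$ with probability at least $1-\beta$, and $g^*\in\partial f(x_0)$ with probability one. □

## 6 Conclusion

Enclosures of higher-order slopes make exact differentiation possible for expressions with continuous conditionals, without any assumption on the tests. The overhead is $O(m/\log m)$ for one-sided derivatives of any fixed order and, with a random direction, for an element of the generalized gradient. This order is optimal for algorithms that use rational operations and comparisons and that access the tests through runs. Constant overhead remains possible for approximate first derivatives, but not for approximate second derivatives.

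All results refer to exact real arithmetic. We have not analysed rounding errors or carried out numerical experiments. We also leave open the optimal overhead for algorithms that may read the code of the tests.
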